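# Retransmission Echoes in the Temporal Correlations of Local Network Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuum (Brownian) model of data losses in a single finite buffer, and let a fixed fraction $0<q<1$ of the lost data return after a fixed round-trip time $R$. We prove that the stationary correlator of losses keeps its $T^{-1/2}$ singularity at zero lag and acquires a second singularity, an echo, at $T=R$. Averaged over shrinking windows of lags, it diverges there as $|T-R|^{-\gamma}$ with $\gamma=\pi^{-1}\arctan q$. The echo is asymmetric, and both its exponent and its asymmetry depend on $q$ alone. Further divergences can occur only at finitely many multiples of $R$. There are none for small $q$, while for $q$ close to $1$ the correlator also diverges at $2R$.

## I. INTRODUCTION

A communication network can fail to deliver data even when all its links are intact. Packets wait in the memory buffers of routers, and those that find no room are discarded. Users are affected by the timing of these losses as well as by their number, since transport protocols react to each loss they detect [1].

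For a single node this timing was studied by Stepanenko, Constantinou, Yurkevich and Lerner [2] (see also [3]). Near the critical load they described the queue as a diffusion between two reflecting walls. They found that the correlator of losses falls off as $T^{-1/2}$ for lags $T$ shorter than the relaxation time of the buffer, and pointed out that such lags can be comparable with the round-trip time of a connection.

In that model a discarded packet disappears. In a network it is usually sent again, and reaches the same buffer about one round trip later. In this paper we ask what the returning data does to the correlations of losses. One might expect very little when the round trip is long, because the queue relaxes in the meantime and is unlikely to be nearly full when the data comes back.

We add to the continuum model the retransmission of a fixed fraction $0<q<1$ of the losses after a fixed delay $R$, keeping the rate of fresh traffic constant. We show that for every $R$, however long, the stationary correlator diverges a second time, as

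$$A_\pm|T-R|^{-\gamma},\qquad \gamma=\frac1\pi\arctan q,\qquad T\to R\pm0 .$$

This law is proved after integration over small intervals of lags ending at $R$ (Theorem 1). The exponent varies continuously with $q$ and tends to $1/4$ as $q\to1$. The ratio $A_+/A_-$ exceeds one and also depends only on $q$.

Although data can be retransmitted any number of times, only finitely many echoes diverge. There is exactly one when $q$ is small, and there are at least two when $q$ is close to $1$ (Theorem 2).

Fluctuations of overflow without retransmission were studied in [4], and returning customers are the subject of the theory of retrial queues [5]. We are not aware of an earlier treatment of the echo. The closest mathematical work concerns obliquely reflected Brownian motion in a wedge. Our $2\gamma$ is the Varadhan–Williams parameter [6] of a quadrant, which governs the corner singularity of the invariant density [7]. The corner corresponding to $q=1$ occurs in Harrison's tandem queue [8], and complex-variable methods for stationary laws in polygons were developed in [9].

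Those results concern planar Markov processes and do not apply directly here. The states of the buffer at times $t$ and $t+R$ are influenced by all earlier round trips, and the second state already contains information about the future of the first. Most of our work consists in controlling these two effects.

## II. THE MODEL

As in [2], the buffer size is set to $1$. The fresh traffic minus the service capacity is a Brownian motion $X(t)$, $t\in\mathbb R$, with an arbitrary drift $a$. The critical load is $a=0$. We choose the unit of time so that $X$ has unit variance per unit time, and write $\mathcal F_t$ for the history of its increments up to time $t$.

The free space in the buffer, or gap, $G(t)\in[0,1]$, obeys

$$dG(t)=-dX(t)-q\,dL(t-R)+dL(t)-dI(t). \tag{1}$$

The cumulative loss $L$ and idleness $I$ are continuous and nondecreasing. They grow only when $G=0$ and $G=1$ respectively. We write $L(J)$ for the loss in a time interval $J$, and $\langle\cdot\rangle$ for averages. Throughout, $0<q<1$ and $R>0$. The model of [2] is the case $q=0$. From (1),

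$$L([t,t+s])\ge X(t+s)-X(t)-G(t). \tag{2}$$

We use the standard properties of two-sided reflection [10]. For a given continuous input and initial state, the solution is unique and depends continuously on both. Raising the initial queue, or adding a nondecreasing function to the input, raises the queue, increases the measure $L$ and decreases the measure $I$. By conservation, the extra loss is at most the extra input plus the extra initial queue.

Let $\Lambda(J)$ be the loss in $J$ of a buffer fed by $X$ alone and started full at the left end of $J$. Let $\Lambda'(J)$ be its idleness when started empty. Then

$$L(J)\le\Lambda(J)+qL(J-R),\qquad I(J)\le\Lambda'(J). \tag{3}$$

If $\ell$ is the queue length of the buffer started full, Itô's formula gives

$$\Lambda(J)=\int_J\ell\,dX+\tfrac12|J|+\tfrac12(1-\ell_{\rm end}^2).$$

The last term is at most the oscillation of $X$ on $J$. Since $0\le\ell\le1$, there is an absolute constant $C_0$ such that

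$$\big\langle e^{\Lambda(J)/\sqrt s}\big\rangle\le C_0\qquad\text{for } |J|\le s\le(1+|a|)^{-2}. \tag{4}$$

The same holds for $\Lambda'$. Both quantities are subadditive in $J$, so they have all moments on every bounded interval.

To construct the stationary regime, put $L^{(0)}=0$ and let $L^{(n+1)}$ be the loss produced by the input $X(t)+qL^{(n)}(t-R)$. This is uniquely defined on the whole time axis, because any rise of $X$ by more than $1$ erases the initial condition. The measures $L^{(n)}$ increase with $n$. By the comparison leading to (3), they converge to a stationary adapted solution of (1) with

$$L(J)\le\sum_{j\ge0}q^j\Lambda(J-jR). \tag{5}$$

Its loss rate $m=\langle L([0,1])\rangle$ is positive and finite.

Any other solution that is jointly stationary with the increments of $X$ dominates every $L^{(n)}$. If its rate $m'$ is finite, then $0\le m'-m\le q(m'-m)$, so it is the same solution. For $a\ge0$ the restriction $q<1$ is necessary for a stationary regime with finite loss rate. Indeed, averaging (1) gives $(1-q)m=a+\langle I([0,1])\rangle>0$.

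Below, $\epsilon>0$ is arbitrarily small, and the positive constants $c,C$ may depend on $a,q,R,\epsilon$. By (3)–(5), the oscillations of $X,L,I,G$ over an interval of length $s$ have $p$-th moments $O(s^{p/2})$ for every $p$. Hence, in any fixed bounded range of times, none of these processes varies by more than $s^{1/2-\epsilon}$ over any interval of length $s$, except with a probability smaller than every power of $s$. We call such events and errors *negligible*. By the Cauchy–Schwarz inequality, these events contribute negligibly to all the averages below.

Our object is the measure on lags

$$\mathcal C(J)=\Big\langle\int_0^1L(t+J)\,dL(t)\Big\rangle,\qquad \langle L(J)L(J')\rangle=\int_J\mathcal C(J'-t)\,dt. \tag{6}$$

It is symmetric and has no atoms. The correlator of loss fluctuations is $\mathcal C(dT)-m^2dT$, which has the same singularities. We set

$$\alpha=2\gamma=\frac2\pi\arctan q,\qquad \kappa=2-\alpha .$$

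A subscript denotes a shift by whole round trips: $G_j(t)=G(t+jR)$, and likewise for $X_j,L_j,I_j$.

## III. STATISTICS OF NEARLY FULL STATES

In this section we estimate the probability that the buffer is nearly full in $n$ successive round trips,

$$P_n(r)=\mathsf P\big(G_0(0),\dots,G_{n-1}(0)\le r\big),\qquad r\to0 .$$

*Upper bound.* First we show that each further round trip costs a power of $r$. Fix $0<\delta\le R$ and put

$$U(s)=qL([-R-s,-R]),\qquad Y(s)=X(-s)-X(0).$$

The function $U$ is known at time $-\delta$, while $Y$ on $[0,\delta]$ is independent of $\mathcal F_{-\delta}$.

Consider those scales $s_i=4^{-i}r$, $i\ge0$, that are at least $r^2$. Their number $N$ is at least $\log_4(1/r)$. The points $-R-s_i$ cut $[-R-r,-R]$ into $N$ intervals $J_i$ with $|J_i|\le s_i$, and

$$\sum_i \frac{U(s_i)}{\sqrt{s_i}}\le2\sum_i\frac{L(J_i)}{\sqrt{s_i}} .$$

For each $j$ the variables $\Lambda(J_i-jR)$ are independent. Therefore (4), (5) and Jensen's inequality with the weights $(1-q)q^j$ give

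$$\Big\langle\exp\Big[(1-q)\sum_iL(J_i)/\sqrt{s_i}\Big]\Big\rangle\le C_0^N .$$

For a large enough $B=B(q)$ it follows that $\sum_iU(s_i)/\sqrt{s_i}\le BN/2$, outside an event of probability at most $r^{12}$. In that case $U(s_i)\le B\sqrt{s_i}$ for a set of $N'\ge N/2$ indices, and $U(r)<1/4$ when $r$ is small.

Suppose now that $G(0)\le r$ and that $X$ oscillates by less than $1/4$ on $[-r,0]$. The latter condition fails with probability $O(r)$. The buffer then cannot have been empty during $[-r,0]$, so (1) gives $Y(s_i)\le r+U(s_i)$. Thus the standard normal variables $Z_i=(Y(s_i)+as_i)/\sqrt{s_i}$ are at most $B+2$ at all $N'$ selected indices.

Their covariance matrix $2^{-|i-j|}$ has spectrum in $[1/3,3]$. We may therefore write $Z_i=Z_i'+Z_i''/\sqrt3$, where $Z''$ is a standard Gaussian vector independent of the centered Gaussian vector $Z'$, and $\langle e^{|Z'|^2/12}\rangle\le2^{N'/2}$. Except with probability at most $(3/4)^{N'}$ we have $|Z'|^2\le8N'$, and then $|Z_i'|\le4$ for at least half of the indices. Each such index requires $Z_i''\le\sqrt3(B+6)$. The total probability is therefore exponentially small in $N'$.

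We conclude that for some $\eta\in(0,1)$, every $t$ and all small $r$,

$$\mathsf P\big(G(t)\le r\mid\mathcal F_{t-\delta}\big)\le r^\eta\quad\text{outside an event of probability at most } r^{12}. \tag{7}$$

The exponent $\eta$ depends only on $q$, and one value serves for all $q\le1/2$.

*Lower bound.* Let $n=2$ or $3$, and $\delta=R/2$. The processes $Y_j(s)=X_j(-s)-X_j(0)$, $0\le s\le\delta$, are independent Brownian motions with drift.

Put $s_n=0$. For $j=n-1,\dots,0$ in turn, let $s_j$ be the smallest $s\in[s_{j+1},\delta]$ with $G_j(-s)=0$, or $\delta$ if there is none. Integrating (1) and dropping the idleness, we obtain

$$G_j(0)\le \mathbf 1_{\{s_0=\delta\}}+Y_j(s_j)+L_j([-s_{j+1},0])-qL_{j-1}([-s_j,0]).$$

After multiplication by $q^{-j}$ the loss terms telescope to a nonpositive quantity. Define

$$D_n=0,\qquad D_j(s)=\max_{v\le s}\big[Y_j(v)+D_{j+1}(v)/q\big],\qquad Z=Y_0+D_1/q .$$

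With $c_q=\sum_{j=0}^{n-1}q^{-j}$ we find

$$\sum_{j=0}^{n-1}q^{-j}G_j(0)\le Z(s_0)+c_q\mathbf 1_{\{s_0=\delta\}} .$$

Hence all $n$ gaps are at most $r$ on the event

$$E_r=\{Z<r\text{ on }[0,\delta],\ Z(\delta)\le-c_q\}.$$

Let $p_0(r)$ be the probability that $Z<r$ on $[0,\delta]$ when the $Y_j$ have no drift. For $r\le1$, the event $E_r$ occurs whenever $Z(s)+(c_q+1)s/\delta$ stays below $r$. The Cameron–Martin density that removes the drifts has all moments. Hölder's inequality therefore gives $\mathsf P(E_r)\ge c\,p_0(r)^{1+\epsilon}$.

To estimate $p_0$ for $n=3$, use the coordinates

$$x=D_2-Y_2,\qquad y=D_1-Y_1-D_2/q,\qquad z=r-Y_0-D_1/q .$$

They start at $(0,0,r)$ and satisfy $x,y\ge0$. The processes $D_2$ and $D_1$ grow only when $x=0$ and $y=0$ respectively.

Suppose that $u(x,y,z)$ is continuous on the closed octant, smooth where $z>0$, and homogeneous of degree $k>0$, with

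$$\begin{gathered}u|_{z=0}=0,\qquad u(0,0,1)>0,\qquad\Delta u\ge0,\\ qu_y\ge u_z\ \text{ at } y=0,\qquad qu_x\ge u_y\ \text{ at } x=0 .\end{gathered}\tag{8}$$

By Itô's formula, $u$ stopped when $z$ reaches $0$ is a submartingale, and all its moments are bounded uniformly in $r\le1$. Hölder's inequality gives $r^ku(0,0,1)\le Cp_0(r)^{1-\epsilon}$. Consequently

$$P_n(r)\ge\mathsf P(E_r)\ge c\,r^{k+\epsilon}. \tag{9}$$

For $n=2$ the same argument applies without the coordinate $x$ and its boundary condition. In this case we can take $u$ to be

$$h(y,z)=\operatorname{Im}(y+iz)^\kappa, \tag{10}$$

since at $y=0$ we have $h_z/h_y=\tan(\pi\alpha/2)=q$.

*Consequences.* By (2), a gap of at most $r$ leads to a loss of at least $r$ within time $r^2$, with conditional probability at least $c$. Thus $crP_1(r)\le mr^2$, so $P_1(r)=O(r)$.

Let $k_*$ be the supremum of the $k$ for which $P_2(r)=O(r^k)$. From (7), (9) and (10),

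$$1+\eta\le k_*\le\kappa<2,\qquad P_3(r)=O(r^{k_*+\eta-\epsilon}). \tag{11}$$

We also need the gaps as seen at the moments of loss. For a condition $E$ on the gaps $G_k(t)$, put

$$\nu_j(E)=\frac1s\Big\langle\int_0^s\mathbf 1_E(t)\,dL_j(t)\Big\rangle,$$

which does not depend on $s$. The measures

$$\mu_+(dy)=\nu_0(G_1\in dy),\qquad\mu_-(dx)=\nu_1(G_0\in dx)$$

describe the gap one round trip after and before a loss.

Take $s=r^2$. Apart from a negligible event, the gaps and losses change by at most $r^{1-\epsilon}$ during this time. For every $j$ this gives

$$\nu_j(G_0,G_1\le r)=O(r^{k_*-1-\epsilon}),\qquad \nu_j(G_{-1},G_0,G_1\le r)=O(r^{k_*+\eta-1-\epsilon}). \tag{12}$$

In particular, $\mu_\pm$ have no atom at zero. Conversely, applying (2) on $[R,R+r^2]$ gives, up to a negligible error,

$$P_2(r)\le Cr\,\mu_-([0,r^{1-\epsilon}]). \tag{13}$$

## IV. THE FIRST ECHO

We now combine two successive round trips into one point of the quadrant, $\zeta(t)=G_0(t)+iG_1(t)$, for $0\le t\le\delta=R/2$.

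*Removing the anticipation.* The initial value $G_1(0)=G(R)$ depends on the noise that drives $G_0$, so Itô's formula cannot yet be applied to $\zeta$. We use two facts about relative entropy with respect to Wiener measure [11].

1. A Brownian motion with an added adapted drift $b$ has entropy at most $\frac12\langle\int b^2dt\rangle$.
2. Under any law of finite entropy, the path is a Brownian motion plus an adapted drift $b$, and $\frac12\langle\int b^2dt\rangle$ equals that entropy.

The use of entropy to enlarge a filtration follows [12], and the steering argument below is borrowed from [13].

Condition on $\mathcal F_0$, which fixes the retransmitted input up to time $R$. Start two copies of the buffer from different states at time $\delta$, with the same noise. Steer one towards the other by a drift of magnitude $1/\delta$ until they meet. Reflection can only bring them closer, so they meet by time $R$.

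By the first fact, the laws of $G(R)$ arising from any two values of $G(\delta)$ have relative entropy at most $1/(2\delta)$. By convexity, the same bound holds for the mutual information, given $\mathcal F_0$, between $G(R)$ and the increments of $X$ on $[0,\delta]$.

Let $\mathcal G_t$ be generated by $\mathcal F_0$, $G(R)$ and the increments of $X_0,X_1$ on $[0,t]$. Apply the second fact conditionally on $\mathcal G_0$, and note that these increments of $X_1$ are independent of $\mathcal F_R$. We obtain

$$dX_j=dW_j+b_j\,dt\quad(j=0,1),\qquad\Big\langle\int_0^\delta|b|^2dt\Big\rangle<\infty, \tag{14}$$

where $b=b_0+ib_1$ and $(W_0,W_1)$ is a standard planar Brownian motion for $\mathcal G_t$. The processes $G_j,L_j,I_j$ with $j\le1$ are adapted to this filtration.

*The gap one round trip away from a loss.* Equation (1) now reads

$$d\zeta=-(dW_0+i\,dW_1)+(1-iq)\,dL_0+i\,dL_1-dV,$$

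$$dV=b\,dt+q\,dL_{-1}+dI_0+i\,dI_1 .$$

Apply Itô's formula to a primitive of a holomorphic function $g$. The second-order term vanishes, and $\zeta(0)$ and $\zeta(\delta)$ have the same law. Hence

$$(1-iq)\int g(iy)\,\mu_+(dy)+i\int g(x)\,\mu_-(dx)=\int g\,d\omega, \tag{15}$$

where $\omega(E)=\delta^{-1}\langle\int_0^\delta\mathbf 1_{\{\zeta\in E\}}dV\rangle$ is a finite complex measure. By translating $g$ and passing to a uniform limit, (15) extends to every $g$ that is holomorphic in the open quadrant and continuous on its closure.

Idleness does not contribute to $\omega$ in $|\zeta|<1$. By (14) and the Cauchy–Schwarz inequality,

$$|\omega|(|\zeta|\le r)\le CP_2(r)^{1/2}+\nu_{-1}(G_{-1},G_0,G_1\le r).$$

Since $k_*/2>k_*-1$, (11) and (12) allow us to choose $\beta$ such that

$$|\omega|(|\zeta|\le r)=O(r^\beta),\qquad 0<k_*-1<\beta<1,\qquad\beta\ne1-\alpha . \tag{16}$$

Let $\chi$ be a smooth real function with compact support in $\mathbb R\setminus\{0\}$, and put

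$$F(w)=\frac1\pi\int\chi(v)\Big[\frac1{v-w}-\frac1v\Big]dv,\qquad g(\zeta)=\zeta^{\alpha-1}F(\zeta^2/r^2).$$

The function $F$ is holomorphic in the upper half-plane and continuous on its closure, with $\operatorname{Im}F=\chi$ on the real axis. Moreover,

$$|F(w)|\le C\min(1,|w|),\qquad|F(w)-F(\infty)|\le C\min(1,|w|^{-1}),$$

so $g$ is admissible in (15). Our choice of $\alpha$ gives $(1-iq)\,i^{\alpha-1}=-i\sqrt{1+q^2}$. The real part of (15) is therefore

$$\sqrt{1+q^2}\int y^{\alpha-1}\chi\Big(-\frac{y^2}{r^2}\Big)\mu_+(dy)-\int x^{\alpha-1}\chi\Big(\frac{x^2}{r^2}\Big)\mu_-(dx)=\operatorname{Re}\int g\,d\omega. \tag{17}$$

Choosing $\chi$ on one half-axis isolates either $\mu_+$ or $\mu_-$.

By (16), the right side of (17) is $O(1+r^{\beta+\alpha-1})$. Take $\chi\ge0$ on one half-axis, equal to $1$ where $1\le|v|\le4$. This bounds $\mu_\pm([r,2r])$, and summation over dyadic intervals gives

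$$\mu_\pm([0,r])=O\big(r^{\min(1-\alpha,\,\beta)}\big).$$

Then (13) yields $k_*-1\ge\min(1-\alpha,\beta)$. Since $\beta>k_*-1$ and $k_*\le\kappa$, this forces

$$k_*=\kappa,\qquad\beta>1-\alpha,\qquad\mu_\pm([0,r])=O(r^{1-\alpha}). \tag{18}$$

It follows that the integral

$$K=\operatorname{Re}\int\zeta^{\alpha-1}d\omega$$

converges absolutely. The right side of (17) equals $KF(\infty)+O(r^{\beta+\alpha-1})$, where $F(\infty)=-\pi^{-1}\int\chi(v)\,dv/v$. Hence, as $r\to0$,

$$r^{\alpha-1}\int\phi(x/r)\,\mu_\pm(dx)\to c_\pm\int_0^\infty\phi(x)\,x^{-\alpha}dx,\qquad c_-=\frac{2K}\pi,\quad c_+=\frac{c_-}{\sqrt{1+q^2}} . \tag{19}$$

This holds first for smooth $\phi$ with compact support in $(0,\infty)$. By (18) it extends to continuous, rapidly decreasing $\phi$ on $[0,\infty)$.

Positivity of $\mu_-$ gives $K\ge0$. If $K$ were zero, (17) would give $\mu_-([0,r])=O(r^\beta)$, and (13) would give $k_*\ge1+\beta$, contrary to (16). Thus $K>0$.

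*The correlator.* By stationarity,

$$\mathcal C([R,R+s])=\frac2\delta\Big\langle\int_0^{\delta/2}L_1([t,t+s])\,dL_0(t)\Big\rangle .$$

We compare the integrand with

$$\Big(\max_{t\le v\le v'\le t+s}\big[q(W_0(v)-W_0(t))+W_1(v')-W_1(t)\big]-G_1(t)\Big)^+ . \tag{20}$$

Put $r=s^{1/2-\epsilon}$. Discard the negligible event that one of the processes involved, including $W_0$ and $W_1$, varies by more than $r$ in time $s$. Since $G_0(t)=0$ at a moment of loss, three cases remain.

1. If $G_1(t)>2r$, both the integrand and (20) vanish.

2. If $G_1(t)\le2r$ and $G_{-1}(t)\le2r$, both are at most $2r$. By (12) and (18), this case contributes $O(r^{\kappa+\eta-\epsilon})$.

3. If $G_1(t)\le2r$ and $G_{-1}(t)>2r$, then $L_{-1},I_0,I_1$ are constant on $[t,t+s]$. Two applications of the one-sided reflection formula show that the integrand equals (20) with $X_j$ in place of $W_j$.

In the third case, replacing $X_j$ by $W_j$ costs at most $2\int_t^{t+s}|b|\,dv$. After the two time integrations are exchanged, its total contribution is at most

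$$Cr\Big\langle\int_0^\delta|b(v)|\,\mathbf 1_{\{G_0(v),G_1(v)\le3r\}}dv\Big\rangle\le CrP_2(3r)^{1/2}=O(r^{1+\kappa/2-\epsilon}).$$

Because $\kappa<2$, both errors are $o(s^{\kappa/2})$ when $\epsilon$ is small.

The increments of $W$ after a $\mathcal G$-stopping time are independent of the past. We apply this at the times when $L_0$ passes successive levels, and introduce

$$M_q=\max_{0\le v\le v'\le1}\big[qW_0(v)+W_1(v')\big]$$

for two independent standard Brownian motions started at zero. Then, by (19),

$$\mathcal C([R,R+s])=\int\big\langle(\sqrt s\,M_q-y)^+\big\rangle\,\mu_+(dy)+o(s^{\kappa/2})\sim\frac{c_+\langle M_q^\kappa\rangle}{\kappa(1-\alpha)}\,s^{\kappa/2}.$$

On the other side of the echo, the symmetry of $\mathcal C$ gives

$$\mathcal C([R-s,R])=\frac2\delta\Big\langle\int_0^{\delta/2}L_0([t,t+s])\,dL_1(t)\Big\rangle .$$

Now $G_1(t)=0$, and (20) is replaced by $(\max_{t\le v\le t+s}[W_0(v)-W_0(t)]-G_0(t))^+$. The same three cases, with $G_0(t)$ in place of $G_1(t)$, give the same errors. The main term has $c_-$ and $M_0$ in place of $c_+$ and $M_q$.

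Finally, $\mathcal C([0,s])$ is obtained by integrating $L_0([t,t+s])$ against $dL_0(t)$. Its main term is $m\sqrt s\,\langle M_0\rangle=m\sqrt{2s/\pi}$. The errors caused by $G_{-1}(t)\le2r$ and by the drift are at most $Cr\mu_-([0,2r])$ and $CrP_1(r)^{1/2}$. Both are $o(\sqrt s)$.

Since $\kappa/2=1-\gamma$, we have proved the following.

**Theorem 1.** *Let $0<q<1$, $R>0$ and $a\in\mathbb R$, and put $\gamma=\pi^{-1}\arctan q$. In the stationary regime of (1), as $s\to0$,*

$$\mathcal C([0,s])\sim\int_0^s\frac{m\,dT}{\sqrt{2\pi T}}, \tag{21}$$

$$\mathcal C([R,R+s])\sim A_+\int_0^s\frac{dT}{T^{\gamma}},\qquad\mathcal C([R-s,R])\sim A_-\int_0^s\frac{dT}{T^{\gamma}} . \tag{22}$$

*The constants $A_\pm$ are positive and finite, and*

$$\frac{A_+}{A_-}=\frac{\langle M_q^{2-2\gamma}\rangle}{\sqrt{1+q^2}\,\langle M_0^{2-2\gamma}\rangle}\ge(1+q^2)^{1/2-\gamma}>1 . \tag{23}$$

The inequality in (23) follows by restricting the maximum in $M_q$ to $v=v'$, which gives a variable distributed as $\sqrt{1+q^2}\,M_0$. Equation (21) is the short-time law of [2]. Retransmission changes it only through the value of $m$.

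## V. LATER ECHOES

Put $d(T,s)=\mathcal C([T-s,T+s])/s$. We call a lag $T$ *singular* if $d(T,s)$ is unbounded as $s\to0$. By (6) and the Cauchy–Schwarz inequality, uniformly in $T$ and $s\le R$,

$$s^2d(T,s)\le\big\langle L([-s,0])\,L([T-3s,T+3s])\big\rangle\le Cs . \tag{24}$$

*Smoothing by one round trip.* Fix $\delta\le R/25$, and let $T\ge\delta$ and $s\le\delta$. Constants may now depend on $\delta$, but not on $T$. For $T-\delta\le t\le T+3s$, put $\tau=T+4s-t$ and

$$f(t,y)=-s\int_{y+\sqrt s}^\infty\frac z{\tau^{3/2}}\exp\Big[-\frac{(z-a\tau)^2}{2\tau}\Big]dz .$$

This negative function solves $f_t+\frac12f_{yy}-af_y=0$. It also satisfies

$$|f(T-\delta,y)|\le Cs,\qquad 0\le f_y\le C\frac s\tau e^{-y^2/4\tau},\qquad f_y(t,0)\ge c\ \text{ for }|t-T|\le3s .$$

Apply Itô's formula to $f(t,G(t))$ in the original filtration. The idleness term is $O(s)$ by (3), so

$$\big\langle L([T-3s,T+3s])\mid\mathcal F_{T-\delta}\big\rangle\le Cs+C\Big\langle\int_{T-\delta}^{T+3s} f_y(t,G(t))\,dL(t-R)\Bigm|\mathcal F_{T-\delta}\Big\rangle .$$

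Multiply by $L([-s,0])$ and average. Split the integral into the ranges $s'\le\tau\le2s'$, where $s'=2^js\le5\delta$. On such a range $|t-T|\le3s'$ and

$$f_y(t,G(t))\le C\frac{s}{s'}\big(\mathbf 1_{\{G(t)\le s'^{1/3}\}}+s'\big).$$

By stationarity we may shift all times back by $0,s,\dots,s'-s$ and average over these shifts. With $J=[T-4s',T+4s']$, the contribution of the range is then at most

$$C\Big(\frac s{s'}\Big)^2\Big\langle\Pi\,\big(\mathbf 1_{\{\min_JG\le s'^{1/3}\}}+s'\big)\Big\rangle,\qquad\Pi=L([-s',0])\,L(J-R).$$

Apart from a negligible event, the indicator requires $G(T)\le2s'^{1/3}$. The product $\Pi$ is known at time $T-\delta$, and

$$\langle\Pi\rangle\le5s'^2d(T-R,5s'),\qquad\langle\Pi^2\rangle\le Cs'^2 .$$

By (7), the average above is at most $Cs'^{\eta/3}\langle\Pi\rangle+Cs'^3$. Together with (24), this gives

$$d(T,s)\le C+C\sum_{s'}s'^{\eta/3}\,d(T-R,5s'). \tag{25}$$

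Thus a bound $O(s^{-p})$ at the lag $T-R$ implies the bound $O(s^{-\max(p-\eta/4,\,0)})$ at the lag $T$. By (24) we may always start from $p=1$. There are three consequences.

First, the set of lags at distance at least $\delta$ from $R\mathbb Z$ is invariant under $T\mapsto-T$ and $T\mapsto T-R$. After $\lceil4/\eta\rceil$ improvements, $d$ is uniformly bounded on this set. So $\mathcal C$ has a bounded density there.

Second, for $j\ge1$ the lag $jR$ is not singular if $(j-1)R$ is not, nor if $j\ge\lceil4/\eta\rceil$.

Third, $d(R,s)=O(s^{-\gamma})$ by Theorem 1, so $2R$ is not singular when $\gamma\le\eta/4$. Since one value of $\eta$ serves for all $q\le1/2$, this holds for all $q$ below an absolute constant.

*Appearance of a second echo.* Suppose that (8) has a solution of degree $k<2$, and take $r=\sqrt s$. The event $E_r$ for $n=3$ is independent of the increments of $X$ on $[0,s]$ and $[2R,2R+s]$. By (2) and (9),

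$$s^2d(2R,s)\ge\big\langle L([0,s])\,L([2R,2R+s])\big\rangle\ge cs\,\mathsf P(E_r)\ge c\,s^{1+(k+\epsilon)/2}. \tag{26}$$

Then $d(2R,s)$ grows at least as a power of $1/s$.

We construct such a solution for $q$ near $1$. With $h$ from (10), let

$$u=h(y,z)\,Q^\xi,\qquad Q=S^2+y^2+3x^2,\qquad S=\lambda x+y/q+z .$$

Its degree is $\kappa+2\xi$. The first two conditions of (8) are clear, and the condition at $y=0$ holds with equality. Write $H_y=h_y/h$ and $H_z=h_z/h$. The two remaining conditions are

$$\mathcal A\equiv\Delta Q+2(H_yQ_y+H_zQ_z)-(1-\xi)\frac{|\nabla Q|^2}Q\ge0,$$

$$\mathcal B\equiv\xi(qQ_x-Q_y)-QH_y\ge0\quad\text{at }x=0 .$$

Consider first the limiting values $q=1$ and $\xi=1/4$, for which $\kappa=3/2$ and the degree is exactly $2$. With $\rho=\sqrt{y^2+z^2}$,

$$H_y=\frac3{2(\rho+2y)},\qquad H_z=\frac{\rho+y}z\,H_y .$$

Direct substitution gives

$$\mathcal B=\frac{(\lambda-4)S}2+\frac{2y(\rho-y)+3z(\rho-z)}{2(\rho+2y)}, \tag{27}$$

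which is strictly positive for $\lambda>4$.

To estimate $\mathcal A$, set $\lambda=4$ and $t=x/S\in[0,1/4)$. Then $\Delta Q=44$. We also have

$$(2y+z)H_y+(y+z)H_z=3+\frac{3(\rho-z)(\rho+y)}{2z(\rho+2y)}\ge3 .$$

Since $yH_y\le1/2$, it follows that $(y+z)(H_y+H_z)\ge5/2$. Hence

$$2(H_yQ_y+H_zQ_z)\ge12+\frac{40x}{y+z}\ge12+40t+160t^2 .$$

For the last term of $\mathcal A$,

$$\tfrac14|\nabla Q|^2=18Q+24Sx-45x^2+2Sy-17y^2\le Q\Big(18+24t-45t^2+\frac1{17}\Big).$$

Adding the three terms, we obtain

$$\mathcal A\ge\frac{31}{17}-32t+295t^2\ge\frac{31}{17}-\frac{256}{295}>0.9 . \tag{28}$$

These strict inequalities survive small changes of $(q,\lambda,\xi)$. By homogeneity it suffices to check this on the unit sphere. With $y+iz=\rho e^{i\varphi}$,

$$H_y=\frac{\kappa\sin[(\kappa-1)\varphi]}{\rho\sin\kappa\varphi}\ge0,\qquad H_z=\frac{\kappa\cos[(\kappa-1)\varphi]}{\rho\sin\kappa\varphi}\ge\frac cz$$

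for $\kappa$ near $3/2$. Also $Q_y\ge0$ and $Q_z\ge c$. So $\mathcal A$ is uniformly large near $z=0$, and on the remaining compact set it is jointly continuous in the point and the parameters. The function $\mathcal B$ is jointly continuous on the whole closed arc $x=0$.

We now choose $\lambda$ slightly above $4$, then $\xi$ slightly below $1/4$, and finally $q$ close enough to $1$. Both inequalities hold and $\kappa+2\xi<2$, so (26) applies. This completes the proof of our second result.

**Theorem 2.** *Let $0<q<1$, $R>0$ and $a\in\mathbb R$. In the stationary regime of (1), $\mathcal C$ has a locally bounded density away from $R\mathbb Z$. The singular lags are exactly $0,\pm R,\dots,\pm nR$ for some finite $n\ge1$. There are absolute constants $0<q_1\le q_2<1$ such that $n=1$ for $q<q_1$ and $n\ge2$ for $q>q_2$. In the latter case $d(2R,s)$ grows at least as a positive power of $1/s$.*

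## VI. DISCUSSION AND CONCLUSION

The continuous variation of $\gamma$ has a simple origin. In a short time $s$ after an overflow, the buffer loses an amount of order $\sqrt s$. When this data returns, it is as large as the fluctuation of fresh traffic over the same time. Neither dominates at small scales, so their ratio $q$ enters the exponent. The returning burst helps to fill the buffer that then rejects it, and for this reason a long delay does not remove the echo.

The load, the buffer size and the delay affect (22) only through the position of the echo and one common amplitude. Within the model, the shape of the echo therefore determines the retransmitted fraction, $q=\tan\pi\gamma$, from loss records alone.

The echo may also matter for protocols. A sender that treats all losses within one round trip as a single congestion event absorbs the cluster described by (21). The echo lies at the end of that period, and by (23) its larger side lies just outside it.

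Our results concern the continuum model with a single sharp delay and no adjustment of the sending rate. We expect finite packets or a spread of round-trip times to round off the peaks, but have not analyzed this. We have not treated full retransmission, $q=1$, below the critical load. Nor have we found the exponent of the second echo, or shown that $q_1$ and $q_2$ can be taken equal.

To conclude, in this model retransmission leaves the short-time law of losses intact and creates a new singularity, with exponent $\pi^{-1}\arctan q$, at the round-trip time. Each further round trip smooths the correlations, so only finitely many echoes diverge, and their number changes with the fraction of data that is sent again.

## References

[1] M. Allman, V. Paxson and W. Stevens, *TCP Congestion Control*, RFC 2581 (1999).

[2] A. S. Stepanenko, C. C. Constantinou, I. V. Yurkevich and I. V. Lerner, Phys. Rev. E **77**, 046115 (2008).

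[3] I. V. Yurkevich, I. V. Lerner, A. S. Stepanenko and C. C. Constantinou, Phys. Rev. E **74**, 046120 (2006); I. V. Lerner, I. V. Yurkevich, A. S. Stepanenko and C. C. Constantinou, arXiv:0803.3314.

[4] R. J. Williams, J. Appl. Probab. **29**, 996 (1992); D. McNickle, J. Appl. Math. Decis. Sci. **2007**, 51801; J. Ivanovs, arXiv:1003.4107.

[5] G. I. Falin and J. G. C. Templeton, *Retrial Queues* (Chapman and Hall, London, 1997).

[6] S. R. S. Varadhan and R. J. Williams, Commun. Pure Appl. Math. **38**, 405 (1985).

[7] R. J. Williams, Ann. Probab. **13**, 758 (1985).

[8] J. M. Harrison, Adv. Appl. Probab. **10**, 886 (1978).

[9] J. M. Harrison, H. J. Landau and L. A. Shepp, Ann. Probab. **13**, 744 (1985).

[10] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems* (Wiley, New York, 1985); Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, Ann. Probab. **35**, 1740 (2007).

[11] H. Föllmer, *Time reversal on Wiener space*, Lecture Notes in Math. **1158**, 119 (1986); J. Lehec, Ann. Inst. H. Poincaré Probab. Stat. **49**, 885 (2013).

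[12] J. Amendinger, P. Imkeller and M. Schweizer, Stoch. Process. Appl. **75**, 263 (1998).

[13] M. Arnaudon, A. Thalmaier and F.-Y. Wang, Bull. Sci. Math. **130**, 223 (2006).
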